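\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PU}{\mathcal{P}(U)}
\newcommand{\Sn}{S^{\nu}_{2}}
\newcommand{\Bn}{B^{\nu}_{2}}
\newcommand{\hS}{\hat S^{\nu}_{2}}
\newcommand{\hB}{\hat B^{\nu}_{2}}
\newcommand{\hD}{\hat D}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}

\title{\bf Optimal exponential inequalities for sensitivity indices on a Riemannian manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The influence of an input on a computer code valued in a Riemannian manifold can be measured by the ball sensitivity index of Fraiman, Gamboa and Moreno. They proved an exponential inequality for the Pick-Freeze estimator of its numerator. We strengthen this inequality and extend it to the index itself. On every complete manifold our exponent is optimal, up to an absolute constant, among all procedures that call the code, including sequential ones. We then bound the exponent sharply in terms of dimension, curvature and diameter. On the cone of positive definite matrices the exponent vanishes, and no procedure is uniformly consistent.
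\end{abstract}

\section{Introduction}

Global sensitivity analysis ranks the random inputs of a numerical model by their effect on the output. For a real output, the usual tools are the Sobol index \cite{sobol} and the Cram\'er--von Mises index \cite{gkl}. For an output on a Riemannian manifold, Fraiman, Gamboa and Moreno \cite{fgm} introduced an intrinsic index $\Bn=\Sn/D$ built on geodesic balls. Their main theorem concerns an estimator $\hS$ of the numerator: for each $s>0$ and all sufficiently large sample sizes $N$,
\begin{equation}\label{old}
P\big(|\hS-\Sn|>s\big)\le 16\exp\{-Ns^2/648\}.
\end{equation}

The index was later extended to metric spaces in \cite{gklm}, where a central limit theorem is proved for a $U$--statistic estimator. Rank estimators of related indices are studied in \cite{ggkl,cgp}. These results are asymptotic, for a fixed code. For Sobol indices, concentration inequalities are given in \cite{gjklp,gjkl}, and they involve the unknown variance of the output. For the ball index we know of no finite sample bound beyond (\ref{old}), and of no lower bound.

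The obstacle is the denominator $D$. It depends on the code and can be very small, and then an additive bound on the numerator says nothing about the index. We show that the difficulty of the problem is measured by one number $\theta$ attached to the range of the code: the least mass of a contamination that can double the denominator. Our results are the following.

\begin{enumerate}
\item The right-hand side of (\ref{old}) can be replaced by $2\exp\{-Ns^2/2\}$, for all $N\ge2$. For the index itself we obtain $2\exp\{-c\,\theta Ns^2\}$.
\item No procedure with $n$ calls has a worst-case error probability below $\frac14\exp\{-C\theta ns^2\}$, for $s\le1/32$. The constants $c,C$ are the same for all manifolds.
\item In dimension $k$, with sectional curvature at least $-\lambda^2$ and a range of diameter at most $R$, we have $\theta\ge e^{-Ck(1+\lambda R)}$. This is sharp up to the value of $C$. Nonnegative curvature gives $\theta\ge e^{-Ck}$ for any range.
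\item On the positive definite matrices of order at least two, $\theta=0$.
\end{enumerate}

The proofs use several known ideas. Contamination neighbourhoods come from Huber \cite{huber}. Controlling a polynomial statistic by its partial expectations is in the spirit of \cite{kv,jor}. The lower bound combines Le Cam's two-point method \cite{tsy} with randomly hidden cells, as in numerical integration \cite{bak}. The third result rests on a Riemannian counterpart of the bound of Danzer and Gr\"unbaum \cite{dg} for acute sets. Their volume argument has been used to count extremal points in nonnegative curvature (see \cite{leb}). Our condition is different, and we argue with Gaussian widths at all scales. The passage from finite configurations to probabilities is a standard averaging, used for obtuse triangles in \cite{dr}.

Section \ref{basic} sets up the geometry, and Section \ref{main} states the theorems. Examples are given in Section \ref{examples} and matrix outputs are treated in Section \ref{matrix}. Section \ref{concl} concludes. The Appendix contains the proofs.

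\section{Basic concepts}\label{basic}

Throughout, $\M$ is a complete connected Riemannian manifold without boundary, of dimension $k$ and with distance $d_g$. We fix a nonempty open set $U\subset\M$, possibly $\M$ itself. Let $\PU$ be the set of probability laws on $U$ that have a density with respect to the volume. The letters $c,C$, with or without subscripts, denote positive absolute constants. The values of $c,C$ may change between occurrences.

Suppose that $y$ is not in the cut locus of $x$. The minimizing geodesic from $x$ to $y$ is then unique, and its midpoint $m(x,y)$ is smooth in $(x,y)$. Let $B_{xy}$ be the closed ball with centre $m(x,y)$ and radius $d_g(x,y)/2$, and let $h_{xy}$ be its indicator function. Recall that cut loci and geodesic spheres have volume zero. For $\mu\in\PU$ put
\begin{equation}\label{psi}
\psi(y_1,y_2,y_3,y_4)=h_{y_1y_2}(y_3)\big(1-h_{y_1y_2}(y_4)\big),\qquad
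D(\mu)=\int\psi\,d\mu^{\otimes4}.
\end{equation}
Thus $D(\mu)=\iint\mu(B_{xy})(1-\mu(B_{xy}))\,d\mu(x)d\mu(y)\le1/4$.

\subsection{The doubling mass}

\begin{definition}
The doubling mass $\theta_U(\mu)$ of $\mu\in\PU$ is the largest $t\in[0,1/2]$ such that
\[
D\big((1-t)\mu+t\rho\big)\le2D(\mu)\qquad\text{for all }\rho\in\PU.
\]
We set $\theta(U)=\inf_{\mu\in\PU}\theta_U(\mu)$.
\end{definition}

The set of laws $(1-t)\mu+t\rho$ grows with $t$, and for fixed $\rho$ the left-hand side is a polynomial in $t$. Hence the condition holds exactly for $t\in[0,\theta_U(\mu)]$.

\subsection{Gabriel sets}

The following name refers to the Gabriel graph \cite{gs}.

\begin{definition}
A finite subset of $\M$ is a Gabriel set if none of its points is in the cut locus of another, and $z\notin B_{xy}$ for all distinct $x,y,z$ in the set. We write $\kappa(U)$ for the supremum of the cardinalities of the Gabriel sets in $U$.
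\end{definition}

In $\R^k$ these are the sets in which every triangle is acute. They have at most $2^k$ points \cite{dg}, and there is one with $2^{k-1}+1$ points \cite[Theorem 1]{gh}.

\begin{property}\label{p1}
With the convention $1/\infty=0$:
\begin{enumerate}[label=(\roman*)]
\item $0<D(\mu)/4\le\theta_U(\mu)\le\sqrt{8D(\mu)}$ for all $\mu\in\PU$;
\item $1/(152\,\kappa(U)^2)\le\theta(U)\le4/\sqrt{\kappa(U)}$;
\item $\theta(U)\le192\cdot2^{-k}$.
\end{enumerate}
\end{property}

The next property is the main geometric step. It requires no upper bound on the curvature, no bound on the injectivity radius and no separation between the points.

\begin{property}\label{p2}
Assume that the sectional curvature of $\M$ is at least $-\lambda^2$, where $\lambda\ge0$. Then a Gabriel set of diameter at most $R$ has at most $\exp\{Ck(1+\lambda R)\}$ points.
\end{property}

\section{Sensitivity Index in Geodesic Balls}\label{main}

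\subsection{The index}

Let $X=(X_1,\dots,X_d)$ have independent real coordinates. A \emph{code valued in $U$} is a Borel map $f$ such that the law $\mu$ of $Z=f(X)$ belongs to $\PU$. As in \cite{gklm}, we do not require continuity. For $\nu\subset\{1,\dots,d\}$, the index of \cite{fgm} is
\[
\Bn=\frac{\Sn}{D},\qquad
\Sn=\iint\mathrm{Var}\big(\E[h_{xy}(Z)\mid X_\nu]\big)\,d\mu(x)d\mu(y),\qquad D=D(\mu).
\]
It lies in $[0,1]$.

\subsection{Estimation}

We use the estimator of \cite{fgm} without change. Let $Z^\nu$ be the output obtained by keeping $X_\nu$ and redrawing the other inputs. Take independent copies $(Z_j,Z_j^\nu)_{j\le N}$ of $(Z,Z^\nu)$ and an independent sample $W_1,\dots,W_N$ from $\mu$. This costs $3N$ calls. For a pair $\tau=\{a,b\}$ of distinct indices, write
\[
h_\tau=h_{W_aW_b},\qquad J^\tau_j=\frac{h_\tau(Z_j)+h_\tau(Z^\nu_j)}2,\qquad \bar J^\tau=\frac1N\sum_{j=1}^NJ_j^\tau .
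\]
The estimators are
\begin{align*}
\hS&=\binom N2^{-1}\sum_\tau\Big\{\frac1N\sum_{j=1}^Nh_\tau(Z_j)h_\tau(Z_j^\nu)-(\bar J^\tau)^2\Big\},\\
\hD&=\binom N2^{-1}\sum_\tau\bar J^\tau(1-\bar J^\tau),
\end{align*}
and $\hB=\hS/\hD$, with $\hB=0$ if $\hD=0$.

\subsection{Non-asymptotic properties of $\hB$}

\begin{theorem}[Exponential inequality]\label{t1}
Let $f$ be a code valued in $U$ with output law $\mu$, and let $N\ge2$.
\begin{enumerate}[label=(\alph*)]
\item For all $s>0$,
\[
P\big(|\hS-\Sn|>s\big)\le2\exp\Big\{-\frac{Ns^2}{\min(2,\;4D+2s)}\Big\}.
\]
\item For all $s>0$,
\[
P\big(|\hB-\Bn|>s\big)\le2\exp\big\{-c\,\theta_U(\mu)\,Ns^2\big\}.
\]
For $s\le2$, the same bound holds for $P(|\hS-\Sn|>sD)$.
\end{enumerate}
\end{theorem}

Part (a) contains (\ref{old}) and follows from classical tools. Part (b) has the optimal exponent, in the following sense. A \emph{procedure with $n$ calls} evaluates $f$ at $n$ points and returns a number $\tilde B$. Each point, and the number returned, is a measurable function of the earlier answers and of auxiliary randomness.

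\begin{theorem}[Optimality]\label{t2}
Let $X$ be uniform on $[0,1)^2$ and $\nu=\{1\}$. For every $\M$ and $U$, every procedure with $n$ calls and every $s\in(0,1/32]$,
\[
\sup_fP\big(|\tilde B-\Bn|>s\big)\ge\tfrac14\exp\big\{-C\,\theta(U)\,ns^2\big\},
\]
where $f$ ranges over the codes valued in $U$.
\end{theorem}

These two theorems and Property \ref{p1}(ii) give the cost of estimating the index.

\begin{corollary}[Number of calls]
Let $0<s\le1/32$ and $0<\delta\le1/8$. Consider the least number of calls that guarantees an error at most $s$ with probability at least $1-\delta$, for all input laws and all codes valued in $U$. Up to absolute constant factors, it equals
\[
\frac{\log(1/\delta)}{\theta(U)\,s^2},
\]
and $\hB$ attains this order. In particular, a uniformly consistent procedure exists if and only if $\kappa(U)<\infty$.
\end{corollary}

Inserting Properties \ref{p1}(ii) and \ref{p2} in Theorem \ref{t1}(b) gives a bound that can be used before running the code.

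\begin{theorem}[Inequality under a curvature bound]\label{t3}
Assume that $\M$ has sectional curvature at least $-\lambda^2$ and that $U$ has diameter at most $R$. For every code valued in $U$, all $N\ge2$ and all $s>0$,
\[
P\big(|\hB-\Bn|>s\big)\le2\exp\big\{-e^{-Ck(1+\lambda R)}Ns^2\big\}.
\]
If $\lambda=0$, then $U$ may be unbounded and $\lambda R$ is read as $0$.
\end{theorem}

In particular, every compact manifold has an exponential inequality for the index that does not depend on the code.

\section{Examples}\label{examples}

\subsection{Example 1: Output on a manifold of nonnegative curvature}

This class contains Euclidean spaces, spheres, flat tori, projective spaces, Grassmannians and compact Lie groups with a bi-invariant metric. By Properties \ref{p1} and \ref{p2},
\[
e^{-Ck}\le\theta(\M)\le192\cdot2^{-k}.
\]
So the cost grows exponentially with the dimension of the output, for any procedure, and no faster for $\hB$.

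\subsection{Example 2: Output on a manifold with negative curvature}

The term $k\lambda R$ in Theorem \ref{t3} is also needed. We show this by joining copies of hyperbolic space with tubes.

\begin{property}\label{p3}
For all $k\ge2$ and $\lambda,R>0$, there are a complete $k$--dimensional manifold with sectional curvature at least $-\lambda^2$ and an open subset $U$ of diameter at most $R$ such that $\theta(U)\le C\exp\{-ck(1+\lambda R)\}$.
\end{property}

\section{Sensitivity for positive definite matrices}\label{matrix}

Let $\mathbb P_p$ be the manifold of symmetric positive definite matrices of order $p$, with the distance $\|\log(A^{-1/2}A'A^{-1/2})\|$ given by the Hilbert--Schmidt norm. It is the ambient space of the application in \cite{fgm}.

\begin{property}\label{p4}
For $p\ge2$ we have $\kappa(\mathbb P_p)=\infty$, and therefore $\theta(\mathbb P_p)=0$.
\end{property}

By Theorem \ref{t2}, for any procedure and any number of calls, the worst-case probability of an error above $1/32$ on $\mathbb P_p$ is at least $1/4$. Yet (\ref{old}) holds there for the numerator. Some knowledge of the range is thus necessary.

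A bound on its diameter is enough, by Theorem \ref{t3}, since $\mathbb P_p$ is homogeneous and so has bounded curvature. The isotropic stiffness matrices of \cite{fgm} need no such bound. They commute and their logarithms fill an affine plane, so they form a Euclidean plane and Example 1 applies.

\section{Conclusions and Future Work}\label{concl}

\begin{enumerate}
\item The estimator of \cite{fgm} has the optimal exponential rate, up to absolute constants, on every complete manifold.
\item This rate is controlled by the dimension, a lower curvature bound and the diameter of the range. It is zero on $\mathbb P_p$.
\item We have not optimized the constants. The best base of the exponential in Example 1 remains to be found.
\item The lower bound is over Borel codes. Classes of smooth codes may allow faster procedures.
\end{enumerate}

\section*{Appendix}

\subsection*{(A) Two local facts.}

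Fix $a\in U$ and put $\phi_\epsilon(u)=\exp_a(\epsilon u)$ for $u\in T_a\M$.

\medskip\noindent\textbf{Fact 1.} \emph{If $\langle u-w,v-w\rangle\ne0$, then for small $\epsilon$ we have $\phi_\epsilon(w)\in B_{\phi_\epsilon(u)\phi_\epsilon(v)}$ if and only if $\langle u-w,v-w\rangle<0$.}

Indeed, $\epsilon^{-1}d_g(\phi_\epsilon(u),\phi_\epsilon(v))\to|u-v|$ locally uniformly. The rescaled midpoints are bounded, and any limit point is at distance $|u-v|/2$ from both $u$ and $v$. So they converge to $(u+v)/2$. It remains to use $|w-\frac{u+v}2|^2-\frac14|u-v|^2=\langle u-w,v-w\rangle$.

\medskip\noindent\textbf{Fact 2.} \emph{Let $y\ne a$ be outside the cut locus of $a$, and let $v=\exp_a^{-1}(y)$. If $\langle w-u,v\rangle\ne0$, then for small $\epsilon$ we have $\phi_\epsilon(w)\in B_{\phi_\epsilon(u)y}$ if and only if $\langle w-u,v\rangle>0$.}

The function $F(x,z)=d_g(z,m(x,y))-d_g(x,y)/2$ is smooth near $(a,a)$ and vanishes for $z=x$. Its gradient in $z$ at $(a,a)$ is $-v/|v|$. Hence
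\[
F(\phi_\epsilon(u),\phi_\epsilon(w))=-\epsilon\langle w-u,v\rangle/|v|+O(\epsilon^2).
\]
This proves Fact 2. It also shows that $B_{ay}$ and its complement both have Lebesgue density $1/2$ at $a$.

\medskip
We record a consequence. Let $\sigma_\epsilon$ be the image under $\phi_\epsilon$ of the uniform law on the unit ball, so that $\sigma_\epsilon\in\PU$ for small $\epsilon$. For $\pi\in\PU$ and $A\subset\{1,2,3,4\}$, let $e_A$ be the mean of $\psi$ when its arguments are independent, with law $\sigma_\epsilon$ for indices in $A$ and law $\pi$ otherwise. Then, as $\epsilon\to0$,
\begin{equation}\label{cluster}
e_{12}\to0,\qquad e_{13}+e_{14}=e_{23}+e_{24}\to\tfrac12 .
\end{equation}
The first limit holds because the balls shrink to $a$. For the second, write
\[
e_{13}+e_{14}=\iint\big[\sigma_\epsilon(B_{xy})(1-\pi(B_{xy}))+\pi(B_{xy})(1-\sigma_\epsilon(B_{xy}))\big]d\sigma_\epsilon(x)d\pi(y).
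\]
For almost every $y$ we have $\pi(B_{xy})\to\pi(B_{ay})$ as $x\to a$. Also $\int\sigma_\epsilon(B_{xy})d\sigma_\epsilon(x)\to1/2$, by Fact 2 and symmetry. Dominated convergence gives (\ref{cluster}).

\subsection*{(B) Proof of Property \ref{p1}.}

\noindent\textbf{Step 1} [Proof of (i).] For $\mu$--almost every $x$, the set where the density of $\mu$ is positive has Lebesgue density one at $x$. By the remark after Fact 2, $0<\mu(B_{xy})<1$ for $\mu^{\otimes2}$--almost every $(x,y)$. So $D(\mu)>0$.

Since $0\le\psi\le1$, we have $D((1-t)\mu+t\rho)\le D(\mu)+4t$. Hence $\theta_U(\mu)\ge D(\mu)/4$. Next take $t=\theta_U(\mu)$, $\rho=\sigma_\epsilon$ and $\pi=\mu$. Keeping four terms in the expansion of (\ref{psi}),
\[
2D(\mu)\ge t^2(1-t)^2(e_{13}+e_{14}+e_{23}+e_{24}).
\]
By (\ref{cluster}), $2D(\mu)\ge t^2/4$.

\medskip\noindent\textbf{Step 2} [Lower bound in (ii).] Assume $\kappa=\kappa(U)<\infty$ and let $\mu\in\PU$. The mass of the closed ball with centre $x$ and radius $r$ is continuous in $(x,r)$. It tends to zero as $x$ leaves compact sets, uniformly for bounded $r$. So its maximum over $x$ is continuous in $r$, and increases from $0$ towards $1$. Choose $r$ for which this maximum is $3/4$, and a ball $O$ of radius $r$ with $\mu(O)=3/4$.

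For $x,y\in O$ the ball $B_{xy}$ has radius at most $r$, so $1-\mu(B_{xy})\ge1/4$. Therefore
\[
D(\mu)\ge\tfrac14\big(\tfrac34\big)^3p_0,\qquad p_0=P(Y_3\in B_{Y_1Y_2}),
\]
where the $Y_i$ are independent with law $\mu(\cdot\mid O)$. Among $Y_1,\dots,Y_{2\kappa}$, count the relations $Y_l\in B_{Y_iY_j}$ with $i<j$ and $l\notin\{i,j\}$. Their mean number is at most $4\kappa^3p_0$. Deleting one point from each relation almost surely leaves a Gabriel set, so there are at least $\kappa$ relations. Thus $p_0\ge1/(4\kappa^2)$ and $D(\mu)\ge1/(38\kappa^2)$. Now apply (i).

\medskip\noindent\textbf{Step 3} [Upper bound in (ii).] Let $\{a_1,\dots,a_m\}\subset U$ be a Gabriel set. By continuity, its points have disjoint bounded neighbourhoods $O_i\subset U$ such that, for $x\in O_i$ and $y\in O_j$ (possibly with $i=j$), the ball $B_{xy}$ meets no $O_l$ with $l\notin\{i,j\}$. A law $\mu\in\PU$ giving mass $1/m$ to each $O_i$ then satisfies
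\begin{equation}\label{small}
D(\mu)\le2/m .
\end{equation}
By (i), $\theta(U)\le4/\sqrt m$.

\medskip\noindent\textbf{Step 4} [Proof of (iii).] By \cite{gh} and (\ref{small}), the Euclidean space $T_a\M$ carries a law with a density and bounded support for which $D\le2^{2-k}$. Let $\mu_\epsilon$ be its image under $\phi_\epsilon$. Fact 1 gives $\limsup D(\mu_\epsilon)\le2^{2-k}$. Fix $\rho\in\PU$ and put $t=\theta(U)$. Then
\[
2D(\mu_\epsilon)\ge D((1-t)\mu_\epsilon+t\rho)\ge2t(1-t)^3\int\psi\,d(\mu_\epsilon\otimes\rho\otimes\mu_\epsilon\otimes\mu_\epsilon).
\]
By Fact 2 the integral tends to $1/6$, the probability that three independent copies of a continuous real variable fall in a given order. Hence $2^{3-k}\ge t/24$. \QEDB

\subsection*{(C) Proof of Property \ref{p2}.}

We use three classical results. The first two hold on a complete manifold with sectional curvature at least $-1$ (see \cite{pet}).
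\begin{itemize}
\item \emph{Toponogov's theorem.} If two minimizing geodesics leave the same point, the distance between their endpoints is at most the corresponding distance in the hyperbolic plane, for the same lengths and angle.
\item \emph{The Bishop--Gromov inequality.} Let $V(r)=\int_0^r\sinh^{k-1}t\,dt$. The volume of a ball with fixed centre and radius $r$, divided by $V(r)$, is nonincreasing in $r$.
\item \emph{Sudakov's inequality} \cite[Chapter 13]{blm}. If $\Gamma$ is standard Gaussian in $\R^k$ and the points of a finite nonempty set $A$ are at mutual distances at least $\delta$, then $\E\max_{u\in A}\langle\Gamma,u\rangle\ge c\,\delta\sqrt{\log|A|}$.
\end{itemize}

The case $\lambda=0$ follows by letting $\lambda\downarrow0$. After rescaling, we may therefore take $\lambda=1$. Let $\Sigma$ be a Gabriel set. In Steps 1 to 3 we assume that its diameter is at most $1$.

\medskip\noindent\textbf{Step 1} [Passing to a tangent space.] Let $x,y,z\in\Sigma$, $u=\exp_x^{-1}(z)$ and $v=\exp_x^{-1}(y)$. We claim that
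\begin{equation}\label{tangent}
d_g(y,z)\le2|u-v|,\qquad\langle u,v\rangle\le2|u|^2 .
\end{equation}
The first inequality follows from Toponogov's theorem, because the hyperbolic exponential map is $\sinh(1)$--Lipschitz on the unit ball.

The second is clear if two of the three points coincide. Otherwise let $\gamma$ be the angle between $u$ and $v$. Since $z\notin B_{xy}$ and $m(x,y)=\exp_x(v/2)$, the same theorem gives
\[
\cosh\tfrac{|v|}2<\cosh d_g(z,m(x,y))\le\cosh|u|\cosh\tfrac{|v|}2-\sinh|u|\sinh\tfrac{|v|}2\cos\gamma .
\]
Thus $\cos\gamma<\tanh(|u|/2)/\tanh(|v|/2)\le2|u|/|v|$, where we used $|v|\le1$. This proves (\ref{tangent}).

\medskip\noindent\textbf{Step 2} [Choosing the base point.] We build sets $\Sigma=\Sigma_0\supset\Sigma_1\supset\cdots$, with $\Sigma_j$ of diameter at most $2^{-j}$. Let $\Lambda_j$ be a maximal subset of $\Sigma_j$ with mutual distances greater than $2^{-j-2}$. The closed balls of radius $2^{-j-2}$ centred on $\Lambda_j$ cover $\Sigma_j$. Let $\Sigma_{j+1}$ be the largest of their intersections with $\Sigma_j$. Then $|\Sigma_j|\le|\Lambda_j|\,|\Sigma_{j+1}|$.

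Since $\Sigma$ is finite, some $\Sigma_L$ is a single point $x$. Put $\beta_j=\sqrt{\log|\Lambda_j|}$. We have
\[
\log|\Sigma|\le T:=\sum_{j<L}\beta_j^2 .
\]
The point $x$ belongs to every $\Sigma_j$, so the set $A_j=2^j\exp_x^{-1}(\Lambda_j)$ lies in the unit ball of $T_x\M$. By (\ref{tangent}), its points are at mutual distances at least $1/8$, and
\begin{equation}\label{scales}
\langle u,v\rangle\le2\cdot2^{-(j-i)}\qquad\text{for } i\le j,\ v\in A_i,\ u\in A_j .
\end{equation}

\medskip\noindent\textbf{Step 3} [Adding the scales.] The bound (\ref{scales}) is one-sided, which suffices because $\beta_j\ge0$. For any choice of $u_j\in A_j$,
\[
\Big|\sum_j\beta_ju_j\Big|^2\le2\sum_{i,j}\beta_i\beta_j2^{-|i-j|}\le6T .
\]
Let $\Gamma$ be standard Gaussian in $T_x\M$, and let $u_j$ maximize $\langle\Gamma,\cdot\rangle$ on $A_j$. Sudakov's inequality, applied to each $A_j$, yields
\[
cT\le\E\Big\langle\Gamma,\sum_j\beta_ju_j\Big\rangle\le\sqrt{6T}\;\E|\Gamma|\le\sqrt{6Tk}.
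\]
Hence $\log|\Sigma|\le T\le Ck$.

\medskip\noindent\textbf{Step 4} [Arbitrary diameter.] Take a maximal subset of $\Sigma$ with mutual distances greater than $1/2$, and let $m$ be its cardinality. The balls of radius $1/4$ around its points are disjoint. They all lie within distance $R+1/4$ of the centre of the one with least volume. By the Bishop--Gromov inequality and $t\le\sinh t\le te^t$,
\[
m\le V(R+\tfrac14)/V(\tfrac14)\le(4R+1)^ke^{k(R+1/4)}\le e^{5k(1+R)} .
\]
By maximality, $\Sigma$ is a union of $m$ Gabriel sets of diameter at most $1$. Step 3 applies to each of them. \QEDB

\subsection*{(D) Proof of Theorem \ref{t1}.}

\noindent\textbf{Step 1} [Rewriting the estimators.] Put $\xi_j=(Z_j,Z_j^\nu)$ and $\xi_{N+j}=W_j$ for $j\le N$. These $2N$ variables are independent. Let $\mathcal I$ be the family of sets $I=\{i,j,N+a,N+b\}$ with $1\le i<j\le N$ and $1\le a<b\le N$. For such a set write $J_i=J_i^{\{a,b\}}$, $J_j=J_j^{\{a,b\}}$, and define
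\begin{align*}
G_I&=\tfrac12\big[J_i(1-J_j)+J_j(1-J_i)\big],&Q_I&=J_i(1-J_i)+J_j(1-J_j),\\
K^D_I&=\big(1-\tfrac1N\big)G_I+\tfrac1{2N}Q_I,&K^S_I&=K^D_I-Q_I .
\end{align*}
Expand $\bar J^\tau(1-\bar J^\tau)$ and use $h_\tau(Z_j)h_\tau(Z^\nu_j)=J^\tau_j-2J^\tau_j(1-J^\tau_j)$. This shows that $\hD$ and $\hS$ are the averages over $\mathcal I$ of $K^D_I$ and $K^S_I$. Since $2G_I-Q_I=(J_i-J_j)^2\ge0$,
\begin{equation}\label{dom}
|K_I^S|\le K_I^D\le G_I\le\tfrac12 .
\end{equation}
In particular $|\hS|\le\hD\le1/4$ and $|\hB|\le1$.

Given $X_\nu$, the outputs $Z$ and $Z^\nu$ are independent with the same law. Hence $\E G_I=D$ and $\E Q_I=D-\Sn$. So both $\hD$ and $\hS$ have bias $-(D+\Sn)/(2N)$, which is at most $D/N$ in absolute value. Below, $K_I$ is either kernel and $\hat K$ is its average.

\medskip\noindent\textbf{Step 2} [Proof of (a).] We follow Hoeffding \cite{hoef}. By permuting the two samples, $\hat K$ is an average of means of $m=\lfloor N/2\rfloor$ independent copies of $K_I$. By Jensen's inequality, its Laplace transform is at most that of one such mean. From (\ref{dom}), $|K_I|\le1/2$ and $\E K_I^2\le D/2$. The Bennett--Bernstein bound \cite[Section 2.7]{blm} therefore gives
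\[
P(|\hat K-\E\hat K|>t)\le2\exp\{-mt^2/(D+t/3)\}.
\]
The event in (a) is empty if $s>1/2$. So assume $s\le1/2$, in which case $4D+2s\le2$. We may also assume $Ns^2>(4D+2s)\log2$, as otherwise the bound is at least one. Then $Ns/D>16\log2>11$, so the bias is less than $s/11$. Take $t=10s/11$ and use $m\ge N/3$. The exponent is at least $\frac{100}{121}Ns^2/(3D+s)\ge Ns^2/(4D+2s)$.

\medskip\noindent\textbf{Step 3} [Partial expectations.] Write $\theta=\theta_U(\mu)$. For $A\subset\{1,2,3,4\}$ with $|A|=r\ge1$, let $\psi_A$ be obtained from $\psi$ by integrating the arguments outside $A$ against $\mu$. Given laws $\rho_i\in\PU$ for $i\in A$, apply the definition of $\theta$ to $\rho=\frac1r\sum_{i\in A}\rho_i$. Keeping one term of the expansion,
\[
2D\ge(1-\theta)^{4-r}(\theta/r)^r\int\psi_A\,d\bigotimes_{i\in A}\rho_i .
\]
The $\rho_i$ are arbitrary, so $\psi_A\le512\,D\theta^{-r}$ almost everywhere on $U^r$.

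Now $G_I$ is an average of eight values of $\psi$, and in each of them the four arguments come from the four different variables $\xi_l$, $l\in I$. Put $Y_I=K_I-\E K_I$. By (\ref{dom}), for every set $F$ of indices,
\begin{equation}\label{partial}
\E\big[\,|Y_I|\;\big|\;\xi_l,\ l\in F\big]\le513\,D\,\theta^{-|I\cap F|}\qquad\text{almost surely.}
\end{equation}

\medskip\noindent\textbf{Step 4} [Moments.] Let $q$ be an even integer with $2\le q\le N\theta$. For $I_1,\dots,I_q\in\mathcal I$, let $\Omega=4q-|I_1\cup\dots\cup I_q|$ be the number of repetitions. Applying (\ref{partial}) successively to $I_q,\dots,I_1$,
\[
\E|Y_{I_1}\cdots Y_{I_q}|\le(513D)^q\theta^{-\Omega}.
\]
If one of the sets is disjoint from all the others, then $\E[Y_{I_1}\cdots Y_{I_q}]=0$. Otherwise each set contains an index of multiplicity at least two. The multiplicities of such indices then sum to at least $q$, and so $\Omega\ge q/2$.

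Now draw $I_1,\dots,I_q$ independently and uniformly, one index at a time. Each of the $4q$ indices repeats an earlier one with conditional probability at most $2q/(N-1)\le4q/N$. With $z=N/q\ge1/\theta$, it follows that $\E z^\Omega\le(1+4qz/N)^{4q}=5^{4q}$. On $\{\Omega\ge q/2\}$ we have $\theta^{-\Omega}\le(z\theta)^{-q/2}z^\Omega$. Therefore
\[
\E(\hat K-\E\hat K)^q\le(513\cdot5^4D)^q\Big(\frac q{N\theta}\Big)^{q/2}.
\]
Adding the bias, both $\hS-\Sn$ and $\hD-D$ have $L^q$ norm at most $C_1D\sqrt{q/(N\theta)}$, with $C_1\ge1$.

\medskip\noindent\textbf{Step 5} [Proof of (b).] Since $|\hB-\Bn|\le2$, assume $s\le2$. Put $x=N\theta s^2/(2eC_1)^2\le N\theta$. If $x\ge2$, apply Markov's inequality with the largest even $q\le x$. Each of the events $|\hS-\Sn|>sD/2$ and $|\hD-D|>sD/2$ then has probability at most $e^{-q}\le e^{2-x}$. The bound $e^{2-x}$ is trivial if $x<2$.

Because $\hB\hD=\hS$ and $|\hB|\le1$,
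\[
D\,|\hB-\Bn|\le|\hD-D|+|\hS-\Sn| .
\]
Both probabilities in (b) are thus at most $\min(1,2e^{2-x})\le2e^{-x/4}$. \QEDB

\subsection*{(E) Proof of Theorem \ref{t2}.}

Let $f_0,f_1$ be codes valued in $U$. Let $b(t)$ be the index, with respect to $X_1$, of the output $f_\zeta(X)$, where $\zeta$ is Bernoulli$(t)$ and independent of $X$. The function $b$ is a ratio of polynomials with positive denominator, so it is continuous.

\medskip\noindent\textbf{Step 1} [Reduction to a change in the index.] We show that if
\begin{equation}\label{jump}
|b(t_*)-b(0)|\ge1/8\qquad\text{for some }t_*\in(0,1/2],
\end{equation}
then the supremum $\mathcal R$ in the theorem is at least $\frac14\exp\{-2^{13}t_*ns^2\}$.

Let $m=\lceil1/(32s)\rceil<1/(16s)$ and $t_j=t_*j^2/m^2$ for $0\le j\le m$. For some $j\ge1$ and some $s'>s$ we have $|b(t_j)-b(t_{j-1})|>2s'$. The Kullback--Leibler divergence of Bernoulli$(t_{j-1})$ with respect to Bernoulli$(t_j)$ is at most
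\[
\frac{(t_j-t_{j-1})^2}{t_j(1-t_j)}\le\frac{8t_*}{m^2}\le2^{13}t_*s^2 .
\]

For $\omega=(\omega_0,\dots,\omega_{L-1})\in\{0,1\}^L$ define the code
\[
f^\omega(x_1,x_2)=f_{\omega_l}(x_1,Lx_2-l),\qquad l=\lfloor Lx_2\rfloor .
\]
Its index is $b(\bar\omega)$, where $\bar\omega$ is the mean of the $\omega_l$. Let $P_t$ be the probability under which the $\omega_l$ are independent Bernoulli$(t)$ and the procedure is run on $f^\omega$.

Each call involves one $\omega_l$. So the run can be simulated from $n$ independent Bernoulli$(t)$ variables, using a new one whenever a new value of $l$ is met, by a rule that does not depend on $t$. The Bretagnolle--Huber inequality $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (see \cite[Chapter 2]{tsy}) gives
\[
\sum_{t\in\{t_{j-1},t_j\}}P_t\big(|\tilde B-b(t)|>s'\big)\ge\tfrac12\exp\{-2^{13}t_*ns^2\}.
\]
Each term on the left is at most $\mathcal R+P_t(|b(\bar\omega)-b(t)|>s'-s)$. The last probability tends to zero as $L\to\infty$, which proves the claim.

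It now suffices to obtain (\ref{jump}) with $t_*\le C\theta_U(\mu)$ for each $\mu\in\PU$, and then to take the infimum over $\mu$. Write $\theta=\theta_U(\mu)$. Let $c_0\le1/4$ be a small absolute constant, fixed in Step 4.

\medskip\noindent\textbf{Step 2} [The case $\theta\ge c_0$.] For $\pi\in\PU$, let $g_\pi:[0,1)\to U$ be a Borel map sending the uniform law to $\pi$. Take $f_0(x)=g_\mu(x_1)$ and $f_1(x)=g_\mu(x_2)$. Then $b(t)=(1-t)^2$, and (\ref{jump}) holds with $t_*=1/2\le\theta/(2c_0)$.

\medskip\noindent\textbf{Step 3} [The case $\theta<c_0$: construction.] The defining condition of $\theta$ fails at $2\theta$. By continuity, there are $\rho\in\PU$ and $t_*\in(0,2\theta]$ such that $\mu'=(1-t_*)\mu+t_*\rho$ satisfies $D(\mu')=2D(\mu)$.

To turn this change of denominator into a change of index, we add a small cluster that is determined by $X_1$. Put $\eta=\sqrt{D(\mu)}$, so that $\eta\le2\sqrt{c_0}$ by Property \ref{p1}(i). With $\sigma_\epsilon$ as in (A), define
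\[
f_0(x)=f_1(x)=g_{\sigma_\epsilon}(x_1/\eta)\quad\text{if }x_1<\eta,
\]
and $f_0(x)=g_\mu(x_2)$, $f_1(x)=g_\rho(x_2)$ otherwise.

We must choose the centre $a$ of the cluster. For $\pi\in\{\mu,\mu'\}$, let $\Psi_\pi(a)$ be the sum of the four integrals obtained by fixing one argument of $\psi$ at $a$ and integrating the others against $\pi$. Then $\int\Psi_\pi d\pi=4D(\pi)$. Since $\mu\le2\mu'$,
\[
\int(\Psi_\mu+\Psi_{\mu'})\,d\mu\le20\eta^2 .
\]
For almost every $a$, two limits hold as $\epsilon\to0$. First, $e_1+e_2+e_3+e_4\to\Psi_\pi(a)$, by Lebesgue's differentiation theorem. Second, $e_{34}\to0$, because by Fubini's theorem $a$ lies on the boundary sphere of $B_{xy}$ only for a $\pi^{\otimes2}$--null set of pairs.

Choose such a point $a\in U$ with $\Psi_\mu(a)+\Psi_{\mu'}(a)\le20\eta^2$. Using also (\ref{cluster}), fix $\epsilon$ so that, for both choices of $\pi$,
\begin{equation}\label{es}
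\sum_{i=1}^4e_i\le21\eta^2,\qquad e_{12}+e_{34}\le\eta,\qquad|e_{13}+e_{14}+e_{23}+e_{24}-1|\le\eta .
\end{equation}

\medskip\noindent\textbf{Step 4} [Computing the index.] For $t=0$ and $t=t_*$, the output $f_\zeta(X)$ has law $\eta\sigma_\epsilon+(1-\eta)\pi$, with $\pi=\mu$ and $\pi=\mu'$ respectively. By (\ref{es}), its denominator is
\[
D=\sum_{A\subset\{1,2,3,4\}}\eta^{|A|}(1-\eta)^{4-|A|}e_A=D(\pi)+\eta^2+O(\eta^3).
\]
The difference $D-\Sn$ is the integrated mean conditional variance of $h_{xy}(f_\zeta(X))$ given $X_1$. This variance is zero if $X_1<\eta$, and equals $\pi(B_{xy})(1-\pi(B_{xy}))$ otherwise. Hence
\[
D-\Sn=(1-\eta)\sum_{A\subset\{1,2\}}\eta^{|A|}(1-\eta)^{2-|A|}e_A=D(\pi)+O(\eta^3).
\]
The implied constants are absolute. Since $D(\mu)=\eta^2$ and $D(\mu')=2\eta^2$, we obtain $b(0)=\frac12+O(\eta)$ and $b(t_*)=\frac13+O(\eta)$. For $c_0$ small enough, this gives (\ref{jump}). \QEDB

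\subsection*{(F) Proof of Property \ref{p3}.}

Fix a smooth positive function $\varphi$ on $\R$, equal to $1$ for $t\le0$ and to $\sinh t$ for $t\ge1$. The sectional curvatures of $dt^2+\varphi(t)^2g_{S^{k-1}}$ lie between $-\varphi''/\varphi$ and $(1-\varphi'^2)/\varphi^2$. So they are at least $-\lambda_0^2$, for an absolute constant $\lambda_0\ge1$. By scaling we may assume $\lambda=\lambda_0$. Put $r=R/13$. If $r<8$, Property \ref{p1}(iii) applied to a small Euclidean ball gives the result. Assume $r\ge8$.

In the hyperbolic space $\mathbb H^k$, take a maximal set with mutual distances greater than $4$ in a ball of radius $r$, containing the centre $o$. The balls of radius $4$ around its points cover this ball. Since $\sinh(t+u)\ge e^u\sinh t$ for $t,u\ge0$, its cardinality $m$ satisfies
\[
m\ge V(r)/V(4)\ge e^{(k-1)(r-4)}\ge e^{kr/4}.
\]
Around each of the $m-1$ points other than $o$, replace the unit ball by the neck $[0,1]\times S^{k-1}$ with the metric above. Take $m$ copies of this space. Join each pair of copies by a cylinder $[0,10r]\times S^{k-1}$, using every neck once. The result is a complete manifold with sectional curvature at least $-\lambda_0^2$.

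Let $a_i$ be the point $o$ of the $i$th copy. Then $d_g(a_i,a_j)\le12r+\pi<13r$. After a small perturbation the distances remain below $13r$, and no $a_i$ is in the cut locus of another.

A minimizing geodesic from $a_i$ to $a_j$ is too short to cross two cylinders. So it crosses the cylinder between copies $i$ and $j$. This takes more than half its length, so its midpoint lies in that cylinder. Every other $a_l$ is then at distance at least $10r$ from the midpoint, whereas $B_{a_ia_j}$ has radius less than $7r$.

Thus the $a_i$ form a Gabriel set. For a small neighbourhood $U$ of this set, Property \ref{p1}(ii) gives $\theta(U)\le4e^{-kr/8}$. \QEDB

\subsection*{(G) Proof of Property \ref{p4}.}

The map $A\mapsto\mathrm{diag}(A,I_{p-2})$ from $\mathbb P_2$ to $\mathbb P_p$ preserves distances and midpoints, and cut loci are empty. Splitting off the determinant identifies $\mathbb P_2$, up to scale, with $\mathbb H^2\times\R$. So it suffices to find a Gabriel set of any given size $m$ in $\mathbb H^2\times\R$.

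Take distinct unit vectors $v_1,\dots,v_m$ at a point $o\in\mathbb H^2$. For $0<\delta<1$ and $T>0$ put
\[
t_i=\delta3^{-i},\qquad r_i=1-t_i^2/4,\qquad x_i=\exp_o(Tr_iv_i),\qquad a_i=(x_i,Tt_i).
\]
By the hyperbolic law of cosines, $d_g(x_i,x_j)/T\to r_i+r_j$ as $T\to\infty$, for $i\ne j$. Let $i<l$ and $j\notin\{i,l\}$, so that $r_i<r_l$. The median formula
\[
2\cosh d_g(x_j,m(x_i,x_l))\,\cosh\tfrac{d_g(x_i,x_l)}2=\cosh d_g(x_j,x_i)+\cosh d_g(x_j,x_l)
\]
shows that $d_g(x_j,m(x_i,x_l))/T\to r_j+(r_l-r_i)/2$. In a product, squared distances add and midpoints are taken in each factor. Hence
\[
\frac{d_g(a_j,m(a_i,a_l))^2-\frac14d_g(a_i,a_l)^2}{T^2}\longrightarrow(r_j-r_i)(r_j+r_l)+(t_j-t_i)(t_j-t_l).
\]
This limit equals
\[
\tfrac12(t_i-t_j)(t_i-t_j+2t_l)+O(\delta^4).
\]
If $j>i$, both factors are positive. If $j<i$, then $t_i-t_j\le-2t_i<-2t_l$, and both are negative. The main term is therefore a positive multiple of $\delta^2$ in all cases. Choosing $\delta$ small and then $T$ large, we get $a_j\notin B_{a_ia_l}$ for all distinct $i,j,l$. Property \ref{p1}(ii) now gives $\theta(\mathbb P_p)=0$. \QEDB

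\end{document}
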